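# The Prospective Horizon: How Far Ahead Can One Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prospective learner sees $t$ samples and commits to predictors for all later times. De Silva et al. proved that such learning is possible for certain finite families of processes. They asked which processes are learnable under which time-sensitive losses. We answer this question for all families of stationary processes defined by a regular growth bound on a covering number, which we call prospective complexity. A growth rate $p$ determines a horizon
$$\tau_p(t)=\max_{M>0}\ \min\Big\{\frac{M}{\log p(M)},\ \frac{t}{p(M)}\Big\}.$$
The Bayes risk is attainable throughout the corresponding family if and only if the loss concentrates on the next $O(\tau_p(t))$ steps. One learner attains this limit for every $p$ and every weighting of the future, without mixing or ergodicity assumptions. For classification we also find the exact asymptotic minimax excess risk. As consequences, we determine how often a model must be retrained, and we show that predictive information $o(M^\beta)$ corresponds to a horizon of exactly $(\log t)^{1/\beta-1}$.

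## 1 Introduction

A model trained today is used tomorrow, and the best predictor may have changed by then. Prospective learning [1, 2] addresses this by having the learner output a sequence of predictors, one for each future time. The benchmark is a Bayes learner that sees the same data and knows the law of the process.

The guarantee in [1] covers finite families of processes under consistency and concentration assumptions. Its authors identify the next step as a characterization of learnability in terms of both the process and the time-sensitive loss. Their earlier paper [2] conjectures that a complexity measure governs learnability and suggests predictive information as a starting point. It leaves the measure undefined.

This paper defines such a measure and proves matching upper and lower bounds for it. Complexity turns out to determine how far ahead one can learn.

**Why should the horizon have this form?** Suppose that $p(M)$ sequences of predictors suffice to handle windows of length $M$, and that we must predict $d$ steps ahead. Such a prediction takes $d$ steps to check, so the record contains about $t/d$ successive trials. The current pattern must have occurred before, which requires $t/d\gtrsim p(M)$. It must also be recognized while it lasts, which requires $M/d\gtrsim\log p(M)$. The largest $d$ that meets both requirements for some $M$ is $\tau_p(t)$. We prove that this count gives the correct answer, including its logarithm.

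### Contributions

- Section 2 defines prospective complexity and the families $\mathcal Z_p$.
- Section 4 characterizes the time-sensitive losses under which $\mathcal Z_p$ is learnable. It derives consequences for retraining and for predictive information.
- Section 5 constructs a learner that reaches every horizon simultaneously. Its finite-sample guarantee holds for every stationary process, and on time average for every individual sequence.

## 2 A definition of prospective complexity

**Data.** The input space $\mathcal X$ is standard Borel, and the label set $\mathcal Y$ has $\kappa$ elements, with $2\le\kappa<\infty$. The data $Z_s=(X_s,Y_s)$, $s\in\mathbb Z$, form a stationary process. Stationarity permits the best predictor to change forever, as it does when tasks alternate with a random initial phase. Remark 3 treats non-stationary data.

**Learner.** A learner maps $Z_1,\dots,Z_t$ and independent randomness to a hypothesis $\hat h=(\hat h_{t+d})_{d\ge1}$, where $\hat h_s:\mathcal X\to\mathcal Y$. All maps are measurable. We call $d$ the *lead*.

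**Time-sensitive risk.** Fix a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. A *weighting* $w=(w_t)$ is any sequence of probability distributions on the leads. Put
$$R_t(h)=\sum_{d\ge1}w_t(d)\,\mathbb E\big[\ell(h_{t+d}(X_{t+d}),Y_{t+d})\mid Z_1,\dots,Z_t\big].$$
This covers finite horizons, discounting, and prediction at a single lead, all of which may vary with $t$. Weighted risks of this kind appear in [1, Appendix C] and [3]. The Bayes risk $R_t^*$ is the minimum over hypotheses chosen from $Z_1,\dots,Z_t$. Write
$$\mathcal E_t=\mathbb E[R_t(\hat h)-R_t^*].$$
A learner is *consistent* on a family if $\mathcal E_t\to0$ for each member. Since $R_t(\hat h)-R_t^*\in[0,1]$, strong prospective learnability in the sense of [1] means that this convergence can be made uniform over the family.

For a uniform label $U$, let
$$\ell_0=\mathbb E\min_y\ell(y,U),\qquad \Delta=\min_y\mathbb E\,\ell(y,U)-\ell_0 .$$
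We assume $\Delta>0$, which says that no single prediction is best for all labels. For the zero-one loss, $\Delta=1-1/\kappa$.

**Long-range Bayes risk.** The best risk at lead $d$, given the infinite past, is
$$\rho_d=\mathbb E\min_y\mathbb E[\ell(y,Y_0)\mid X_0,Z_{-d},Z_{-d-1},\dots].$$
It increases to a limit $\rho_\infty$, and $\mathbb E R_t^*\ge\sum_d w_t(d)\rho_d$.

**Definition 1 (Prospective complexity).** Let $\mathcal G$ be a finite set of predictors. A *dictionary* is a nonempty set of words $\mathcal C\subseteq\mathcal G^M$. Its risk in hindsight is
$$D(\mathcal C)=\mathbb E\min_{c\in\mathcal C}\frac1M\sum_{s=1}^M\ell(c_s(X_s),Y_s).$$
The complexity $N(M,\mathcal G,\epsilon)$ is the least size of a dictionary with $D(\mathcal C)\le\rho_\infty+\epsilon$. It is infinite if there is none.

A dictionary only has to match the long-range Bayes risk, so it need not describe unpredictable noise.

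**Definition 2 (Envelope and family).** An *envelope* is a continuous, nondecreasing, unbounded function $p:(0,\infty)\to(1,\infty)$ such that $M/\log p(M)$ is nondecreasing. The family $\mathcal Z_p$ consists of the stationary processes with the following property. For every $\epsilon>0$ there is a finite $\mathcal G$ such that, for every $\eta>0$,
$$N(M,\mathcal G,\epsilon)\le\eta\,p(\eta M)\quad\text{for all large }M.\tag{1}$$

**Horizon.** For large $t$, the nondecreasing function $M/\log p(M)$ meets the nonincreasing function $t/p(M)$ at a unique point $M_t$. Write $p_t=p(M_t)$. Both $M_t$ and $p_t$ tend to infinity. The horizon is
$$\tau_p(t)=\frac{M_t}{\log p_t}=\frac{t}{p_t}.\tag{2}$$
It is positive, nondecreasing, and $o(t)$.

### 2.1 Illustrative examples

| Envelope $p(M)$ | Meaning of (1) | Order of $\tau_p(t)$ |
|---|---|---|
| $\log(e+M)$ | $N=o(\log M)$ | $t/\log t$ |
| $(1+M)^\nu$, $\nu>0$ | $N=o(M^\nu)$ | $(t/\log^\nu t)^{1/(1+\nu)}$ |
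| $\exp(M^\beta)$, $0<\beta<1$ | $\log N=o(M^\beta)$ | $(\log t)^{1/\beta-1}$ |
| $\exp(M)$ | $\log N=o(M)$ | $1$ |

When $\mathcal X$ is finite, the last row contains every stationary process (Lemma 8).

**Scenario 1 (An unknown schedule of tasks).** Suppose that a stationary schedule selects among finitely many distributions, and that samples are independent given the schedule. Every $\rho_d$ is at least the risk of a Bayes predictor that is told the task. Thus $N$ is at most the number of schedules needed to approximate a window with mean Hamming error $\epsilon$. This number is bounded for periodic schedules. It is also bounded when the task is determined by the arc of a circle that contains $\theta+s\alpha$, with $\theta$ uniform. Neither the period nor $\alpha$ needs to be known.

**Scenario 2 (Hidden Markov models).** In a finite-state model, the remote past retains information only about the recurrent class and the cyclic phase. One word for each class and phase suffices. These processes have bounded complexity and belong to every $\mathcal Z_p$.

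## 3 How is the horizon related to earlier work?

**Universal forecasting.** At a fixed lead, stationary ergodic processes can be predicted consistently in probability [4, 5], though not almost surely [6]. Expert aggregation gives consistency on time average [7]. Ornstein and Weiss [8] studied the obstacles to estimating blocks of growing length, and the last row of our table is in the spirit of their work. To our knowledge, the relation between complexity and a growing lead had not been determined.

**Complexity of processes.** Definition 1 is a loss-based relative of slow entropy and measure-theoretic complexity [9, 10]. McGoff and Nobel [11] use covering numbers to study the fitting of dynamical models. Kosoy [12] bounds next-symbol mistakes by word complexity. Predictive information [13] has been related to the best achievable risk [14], and Catt [15] describes how predictability under the true law depends on the lead. Our question is which leads can be learned from one finite record.

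**Techniques.** Forecasting from similar past episodes is Lorenz's method of analogues [16]. Cecconi et al. [17] explained its limitations through Kac's lemma. Our prior on analogues follows recurrence-time coding [18]. We also use subsampling for delayed prediction [19] and averaging over context lengths [20]. The hard processes resemble generalized Morse sequences [21], and they defeat the learner in stages as in [6].

## 4 The horizon law

The family $\mathcal Z_p$ contains processes of arbitrarily long period, so it cannot have a common sample size. To discuss strong learnability, we single out subfamilies whose constants are uniform.

Fix a countable algebra generating the $\sigma$-algebra of $\mathcal X$. Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be finite sets that exhaust the predictors with level sets in this algebra, with $\mathcal G_1$ the constants. Likewise, let $\phi_1,\phi_2,\dots$ list all maps $(\mathcal X\times\mathcal Y)^m\times\mathcal X\to\mathcal Y$, $m\ge1$, with level sets in the product algebra. Arrange that $\phi_i$ has $m\le i$. At lead $d$, the rule $\phi_i$ predicts $Y_s$ from $X_s$ and the $m$ samples ending at $Z_{s-d}$.

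**Definition 3 (Uniform subfamily).** A subfamily of $\mathcal Z_p$ is *uniform* if for every $\epsilon>0$ there is a $j$ such that:

- **(a)** for each $\eta$, (1) holds with $\mathcal G=\mathcal G_j$ and a common threshold on $M$;
- **(b)** for every member and every $d$, either $\rho_d\ge\rho_\infty-\epsilon$, or some $\phi_i$ with $i\le j$ has risk at most $\rho_d+\epsilon$ at lead $d$.

Every finite subfamily is uniform. For (a), approximate each predictor of $\mathcal G$ in probability. For (b), only finitely many leads violate the first alternative, and martingale convergence followed by approximation handles each of them.

**Theorem 1 (The horizon law).** *For an envelope $p$ and a weighting $w$, define the weight beyond the horizon by*
$$b=\lim_{K\to\infty}\ \limsup_{t\to\infty}\ w_t\{d:d>K\tau_p(t)\}.$$

1. *There is one learner, depending on neither $p$ nor $w$, such that $\limsup_t\sup_{Z\in\mathcal Z}\mathcal E_t\le b$ for every uniform $\mathcal Z\subseteq\mathcal Z_p$.*
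2. *There is a uniform subfamily of $\mathcal Z_p$, and a prior on it, such that every learner has $\limsup_t\mathcal E_t\ge b\Delta$ on almost every process.*
3. *For the zero-one loss,*
$$\inf_{\text{learners}}\ \sup_{Z\in\mathcal Z_p}\ \limsup_{t\to\infty}\mathcal E_t=\Big(1-\frac1\kappa\Big)b.$$

*In particular, three statements are equivalent: $b=0$; some learner is consistent on $\mathcal Z_p$; every uniform subfamily of $\mathcal Z_p$ is strongly prospectively learnable.*

Appendices A.2 and A.3 give the proof. In part 2, the learner fails infinitely often on one fixed process.

**Remark 1 (Weak learning fails too).** When $b=1$, the learner's risk on the hard processes returns to the chance level $\ell_0+\Delta$. This happens along times at which the Bayes risk tends to the risk $\ell_0$ of perfect prediction.

**Corollary 2 (How often must one retrain?).** *Suppose that a model is retrained at fixed times $t_1<t_2<\cdots$. Its average excess risk between retrainings can be made to vanish throughout $\mathcal Z_p$ if and only if $t_{i+1}-t_i=O(\tau_p(t_i))$. For discount factors $\gamma_t$, the corresponding condition is $(1-\gamma_t)^{-1}=O(\tau_p(t))$.*

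For the first claim, take $w_{t_i}$ uniform on $\{1,\dots,t_{i+1}-t_i\}$, and let $w_t(1)=1$ at other times. For the second, take geometric weights.

Now let $\mathcal X$ be finite, and let $I(M)=I(Z_1,\dots,Z_M\,;\,Z_0,Z_{-1},\dots)$ be the predictive information. Bialek, Nemenman and Tishby [13] distinguish power-law, logarithmic and bounded growth.

**Corollary 3 (Predictive information sets the horizon).**

1. *For $0<\beta\le1$, the stationary processes with $I(M)=o(M^\beta)$ admit a consistent learner if and only if*
$$\lim_{K\to\infty}\limsup_{t\to\infty} w_t\{d>K(\log t)^{1/\beta-1}\}=0.$$
*For $\beta=1$, this family contains every stationary process.*
2. *Those with $I(M)=O(\log M)$ admit a consistent learner if and only if $w_t\{d>t^\gamma\}\to0$ for every $\gamma>0$.*
3. *Those with bounded $I(M)$ admit a consistent learner if $w_t\{d>\gamma t\}\to0$ for every $\gamma>0$.*

Appendix A.4 gives the proof. Part 3 holds for all processes of bounded complexity, on any input space.

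The main risk in [1] uses the limsup of the average loss over the entire future. This lies beyond every horizon.

**Proposition 4 (The infinite future).** *Under that risk, no learner is consistent on the processes of bounded complexity. Hence none is consistent on any $\mathcal Z_p$.*

## 5 Prospecting with analogues

The learner treats each lead $d$ separately. A *rule of span $m$* maps $(Z_{s-m},\dots,Z_{s-d},X_s)$ to a distribution on labels, in the same way at every $s$. Let $\ell_s(f)$ be the loss of a rule $f$ at time $s$, averaged over that distribution. Put $\operatorname{risk}(f)=\mathbb E\,\ell_0(f)$.

**Aggregation.** Take rules $f_e$ of span $m$, a prior $\pi$, a rate $\lambda$, and a number of rounds $k$. Their *aggregate* predicts at time $s$ as follows. It draws $v$ uniformly from $\{0,\dots,k-1\}$. It then follows $f_e$ with probability proportional to
$$\pi_e\exp\Big(-\lambda\sum_{i=1}^v\ell_{s-id}(f_e)\Big).$$
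The aggregate has span at most $m+kd$.

Let $n=\lfloor t/(3d)\rfloor$. If $n=0$, the learner guesses uniformly. Otherwise it uses three levels.

**(i) Fit on analogues.** Fix $j,r\le n$. For a set $S$ of fewer than $r$ positive integers, the rule $f_S$ uses $g\in\mathcal G_j$ with probability proportional to
$$\exp\Big(-\sqrt{8\log|\mathcal G_j|/r}\ \sum_{a\in S}\ell(g(X_{s-ad}),Y_{s-ad})\Big).$$
Let $\bar f_S=f_S$ if $S\subseteq\{1,\dots,n\}$, and let $\bar f_S$ guess uniformly otherwise.

**(ii) Recognize good analogues.** For $S=\{a_1<\dots<a_m\}$, with $a_0=0$, put
$$\pi_S=\frac1r\prod_{l=1}^m\frac1{(a_l-a_{l-1})(a_l-a_{l-1}+1)}.$$
These weights sum to one. For $k\le n$, let $F_{j,r,k}$ aggregate the rules $\bar f_S$ with prior $\pi$, rate $1/r$, and $k$ rounds.

**(iii) Select the scale.** Aggregate all the $F_{j,r,k}$, the rules $\phi_1,\dots,\phi_n$, and the uniform guess. Use the uniform prior, rate $\sqrt{8\log(3n^3)/n}$, and $n$ rounds. Call the result $F_{t,d}$.

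The span of $F_{t,d}$ is at most $3nd\le t$. At time $t+d$ it therefore needs only the training data and $X_{t+d}$. The learner obtains $\hat h_{t+d}$ by sampling from it.

**Theorem 5 (Finite-sample guarantee).** *Let $n\ge1$ and $\delta_n=\sqrt{\log(3n^3)/(2n)}$. For every stationary process, all $j,r,k\le n$, and every dictionary $\mathcal C\subseteq\mathcal G_j^{kd}$ of size at most $N$,*
$$\operatorname{risk}(F_{t,d})\le D(\mathcal C)+\sqrt{\frac{\log|\mathcal G_j|}{2r}}+\frac1{8r}+\frac{2r^2\log(N+1)}{k}+\frac{rN}{n}+\delta_n.\tag{3}$$
*Also, $\operatorname{risk}(F_{t,d})\le\operatorname{risk}(f)+\delta_n$ when $f$ is the uniform guess or one of $\phi_1,\dots,\phi_n$.*

The terms $\log(N+1)/k$ and $N/n$ are the costs of recognition and recurrence from the introduction. Aggregating over entire dictionaries would give a cost governed by $Nk/n$, and would miss the sharp horizon. Overlapping analogues remove the factor $k$.

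**Remark 2 (Deterministic learners).** Predicting the most probable label of $F_{t,d}$ multiplies the excess risk by at most $\kappa$. Indeed, that label has probability at least $1/\kappa$, and each label has nonnegative conditional excess loss. The equivalence in Theorem 1 thus holds for deterministic learners too.

**Remark 3 (Non-stationary data).** Take any sequence $z_1,\dots,z_T$, repeat it periodically, and shift it uniformly. The result is stationary. Hence (3) bounds the time-averaged loss, on this sequence, of the learner trained on its latest $t$ samples, up to an additional $(t+d)/T$. Here $D(\mathcal C)$ becomes an average over cyclic windows.

Consistency also passes from a stationary law of $(Z_s)_{s\ge1}$ to every law absolutely continuous with respect to it. The conditional laws of the future merge in total variation [22], and convergence in probability is preserved. This covers periodic schedules with a fixed phase, and finite-state hidden Markov models started in a recurrent state.

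## 6 Discussion

For a family defined by an envelope, learnability under a time-sensitive loss depends only on the weight that the loss places beyond $\tau_p(t)$. A learner needs no knowledge of the envelope or the weighting to reach this limit.

The theorem concerns the whole family $\mathcal Z_p$. A subfamily with further structure, such as a known period, can have a longer horizon. For bounded complexity, we have not decided whether leads proportional to $t$ are attainable. We have also made no attempt at computational efficiency, and we assume that predictions do not influence future data.

## Appendix A: Proofs

We use two standard facts.

**Exponential weights** [23, Chapter 2]. Consider $k$ rounds with losses in $[0,1]$, a prior $\pi$ on countably many experts, and a rate $\lambda$. On every sequence, the average loss of exponential weights exceeds that of any expert $e$ by at most $\log(1/\pi_e)/(\lambda k)+\lambda/8$.

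**Recurrence** [24, Chapter 2]. Consider an invertible probability-preserving map and a partition into at most $N$ sets. Almost every point returns to its own set. The first-return map preserves the probability measure. By Kac's lemma, the return time has integral at most one over each set, and hence mean at most $N$. Ergodicity is not needed.

### A.1 Proof of Theorem 5

**Lemma 6.** *The aggregate $F$ of the rules $f_e$ satisfies, for every random index $e$,*
$$\operatorname{risk}(F)\le\mathbb E\Big[\frac1k\sum_{u=1}^k\ell_{ud}(f_e)+\frac{\log(1/\pi_e)}{\lambda k}\Big]+\frac\lambda8.$$

*Proof.* By stationarity, we may evaluate the component indexed by $v$ at time $(v+1)d$. The $k$ components then form one run of exponential weights at times $d,2d,\dots,kd$. Its guarantee holds for all experts on every realization, so $e$ may depend on the whole process. ∎

Applied to level (iii), the lemma shows that $F_{t,d}$ is within $\delta_n$ of each of its at most $3n^3$ experts. It remains to bound the risk of $F_{j,r,k}$.

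**Subsampling.** Put $W_u=Z_{ud}$. Split the positions $1,\dots,kd$ into residue classes modulo $d$. Choosing the best word separately on each class can only reduce the loss. By averaging and stationarity, restriction to one class gives a dictionary $\mathcal C'\subseteq\mathcal G_j^k$ of size at most $N$, whose risk in hindsight for $W$ is at most $D(\mathcal C)$.

**Analogues.** Let $J_i\in\mathcal C'$ be the best word on the window $W_{i+1},\dots,W_{i+k}$, with ties broken in a fixed order. List the integers $a\ge0$ with $J_{-a}=J_0$ as $0=a_0<a_1<\cdots$, and put $S_m=\{a_1,\dots,a_m\}$.

Let $\Phi$ move the time origin of $W$ to $-a_1$. By the recurrence fact, $\Phi$ preserves the law of $W$, and each gap $a_{l+1}-a_l=a_1\circ\Phi^l$ has mean at most $N$.

Put $H_m=k^{-1}\sum_{u=1}^k\ell_{ud}(f_{S_m})$. Then $H_m\circ\Phi^{r-1-m}$ is the loss on the window at $-a_{r-1-m}$ after fitting on the $m$ windows at $-a_{r-m},\dots,-a_{r-1}$. For a fixed position $u$, as $m$ runs from $0$ to $r-1$, these predictions form one run of exponential weights over $\mathcal G_j$ on
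$$W_{u-a_{r-1}},\ W_{u-a_{r-2}},\ \dots,\ W_{u-a_0}.$$
Compare this run with the $u$th predictor of $J_0$, and average over $u$. The word $J_0$ is optimal on all $r$ windows. Since $\Phi$ preserves the law, taking expectations gives
$$\frac1r\sum_{m=0}^{r-1}\mathbb E H_m\le D(\mathcal C)+\sqrt{\frac{\log|\mathcal G_j|}{2r}}.\tag{4}$$
This argument allows the windows to overlap.

**Recognition.** Markov's inequality gives $\mathbb P(a_m>n)\le rN/n$ for $m<r$. Replacing $f_{S_m}$ by $\bar f_{S_m}$ therefore costs at most $rN/n$. Jensen's inequality gives
$$\frac1r\sum_{m=0}^{r-1}\mathbb E\log\frac1{\pi_{S_m}}\le\log r+(r-1)\log(N+1)\le2r\log(N+1).$$
Apply Lemma 6 with index $S_m$ and rate $1/r$. Averaging over $m$ and using (4) proves (3). ∎

### A.2 Upper bounds in Theorem 1

**Lemma 7.** *Suppose that a family satisfies (a) and (b) of Definition 3 at one accuracy $\epsilon$. For every $K$, uniformly over the family and over $d\le K\tau_p(t)$,*
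$$\operatorname{risk}(F_{t,d})\le\rho_d+2\epsilon+o(1).$$

*Proof.* Fix $r$ and $C\ge1$. Put $k=\lceil CM_t/d\rceil$ and $M=kd$. By (2), for all large $t$ and all $d\le K\tau_p(t)$,
$$CM_t\le M\le(C+1)M_t\le t/3,\qquad n\ge\frac{p_t}{6K},\qquad k\ge\frac{C\log p_t}{K}.$$
In particular, $j,r,k\le n$. Condition (a) with $\eta=1/(C+1)$ supplies a dictionary with $D(\mathcal C)\le\rho_\infty+\epsilon$ and size $N\le p_t/(C+1)$. Thus (3) gives
$$\operatorname{risk}(F_{t,d})\le\rho_\infty+\epsilon+\sqrt{\frac{\log|\mathcal G_j|}{2r}}+\frac1{8r}+\frac{(2r^2+6r)K}{C}+o(1).$$
Let $t$, then $C$, and then $r$ tend to infinity. This proves the claim at leads with $\rho_\infty\le\rho_d+\epsilon$. At the other leads, use (b) and the last assertion of Theorem 5. ∎

On a uniform family, the lemma holds for every $\epsilon$. Hence
$$\mathcal E_t\le w_t\{d>K\tau_p(t)\}+o(1)$$
uniformly, for each $K$. This proves part 1.

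For the upper bound in part 3, change the learner to guess uniformly when $d>\sqrt{t\tau_p(t)}$. This eventually leaves all leads $d\le K\tau_p(t)$ unchanged. On the unchanged leads, $n\to\infty$ uniformly, so Theorem 5 bounds the risk by that of guessing plus $o(1)$. The risk at every lead is therefore at most $1-1/\kappa+o(1)$. Together with Lemma 7, this gives $\limsup_t\mathcal E_t\le(1-1/\kappa)b$. The matching lower bound is part 2.

### A.3 Lower bound in Theorem 1

We superpose rotations on increasingly slow time scales. Each rotation reads labels from a circular code. The observed part of the code reveals the phase to a Bayes learner, who knows the code. It says almost nothing about the unseen part to a learner who does not.

Let $X_s$ be constant, and identify $\mathcal Y$ with $\mathbb Z/\kappa\mathbb Z$. Put $\epsilon_k=2^{-k-3}$, so that $\sum_{i>k}\epsilon_i=\epsilon_k$. We omit the subscript $k$ when discussing a single stage.

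**Step 1: One stage.** Divide $\mathbb R/\mathbb Z$ into $Q$ cells $[i/Q,(i+1)/Q)$. A *code* is a map $\psi:\mathbb Z/Q\mathbb Z\to\mathcal Y$. Let $\alpha>0$ be a multiple of $1/q$, where $q$ is prime. Let $\theta$ be uniform on the $q$ multiples of $1/q$ in the circle. The stage outputs
$$V_s=\psi(\lfloor Q(\theta+s\alpha)\rfloor).$$
Put $L=1/(Q\alpha)$. Call the stage *frozen* on $[s,s']$ if the arc $(\theta+s\alpha,\theta+s'\alpha]$ contains no cell endpoint. Since its length is a multiple of $1/q$, a union bound gives
$$\mathbb P(\text{not frozen on }[s,s'])\le(s'-s)/L.\tag{5}$$

Put $B=\lfloor\epsilon Q/2\rfloor$. Call $\psi$ *synchronizing* if, for each $j\not\equiv0\pmod Q$, the function $i\mapsto\psi(i+j)-\psi(i)$ is nonconstant on every run of $B$ consecutive cells.

Among the $B$ pairs $\{i,i+j\}$ in a run, at least $B/3$ are pairwise disjoint, because each meets at most two others. A uniformly random code therefore fails to synchronize with probability at most $Q^2\kappa^{1-B/3}$. For fixed $\epsilon$, this tends to zero as $Q\to\infty$.

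**Step 2: Choosing the stages.** Start with $m_0=T_0=0$. Given the earlier stages, put $P_k=q_1\cdots q_{k-1}$ and $A_k=\kappa^3P_k/\epsilon_k$. Make the following choices in order.

1. Choose an integer $m_k>m_{k-1}$ with $A_k\le\epsilon_k\sqrt{p(\epsilon_km_k)}$.
2. Choose $K_k\ge2A_k/\epsilon_k^2$ so that, for all large $t$,
$$K_k\tau_p(t)\ge4\epsilon_k^{-1}\max\{P_k+3,\ m_k^2,\ T_{k-1}\}.$$
3. Choose such a time $t_k>\max\{T_{k-1},4\}$ with $w_{t_k}\{d>K_k\tau_p(t_k)\}\ge b-\epsilon_k$. Put $Q_k=\lceil p_{t_k}/(\epsilon_kK_k)\rceil$. Take $t_k$ large enough that $\epsilon_kQ_k\ge16$ and a random code synchronizes with probability at least $1-\epsilon_k$.
4. Choose an integer $T_k\ge t_k+k$ with $w_{t_k}\{d>T_k-t_k\}\le\epsilon_k$.

It remains to choose $\alpha_k$. Write $t=t_k$ and $\tau=\tau_p(t)$. Call a lead $d$ *fresh* if $K\tau<d\le T-t$ and $d\alpha$ is more than $3\epsilon$ away from every positive integer.

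For $\alpha$ uniform on $(\epsilon/t,2\epsilon/t)$, the number $d\alpha$ is uniform on an interval $(x,2x)$. At most $4x$ positive integers lie within $3\epsilon$ of this interval. So $d\alpha$ falls within $3\epsilon$ of a positive integer with probability at most $24\epsilon$. Some $\alpha\in(\epsilon/t,2\epsilon/t)$ therefore satisfies
$$w_t\{\text{fresh leads}\}\ge b-26\epsilon.\tag{6}$$
Freshness of these leads involves finitely many strict inequalities. We may thus take $\alpha$ to be a fraction whose denominator is a new prime $q_k$.

By (2) and the choice of $Q$, we have $K\tau/4\le L\le K\tau$. In particular,
$$L_k\ge\epsilon_k^{-1}\max\{P_k+3,\ m_k^2,\ T_{k-1}\}.\tag{7}$$
None of these parameters depends on the codes.

Given codes $(\psi_k)$, take independent phases $(\theta_k)$ and an independent uniform label $\sigma$. Define
$$Y_s=\sigma+\sum_{k\ge1}(V_s^k-V_0^k).$$
By (5), (7) and Borel–Cantelli, each sum has finitely many nonzero terms almost surely. A time shift replaces $((\theta_k),\sigma)$ by $((\theta_k+\alpha_k),Y_1)$, which has the same law. Thus $Y$ is stationary, with uniform marginals.

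The hard family consists of the processes whose codes all synchronize. The prior chooses the $\psi_k$ independently and uniformly among synchronizing codes.

**Step 3: The Bayes learner succeeds.** Fix synchronizing codes, a stage $k$, and a lead $d\le T-t$. Consider the event that all later stages are frozen on $[0,T]$, while stage $k$ is frozen on $[0,P+1]$ and on $[t+d-1,t+d+1]$. By (5) and (7), it has probability at least $1-2\epsilon$. We show how to predict $Y_{t+d}$ correctly on this event.

Let $\bar s\in\{1,\dots,P\}$ be congruent to $s$ modulo $P$. The earlier stages have period $P$, so
$$Y_s-Y_{\bar s}=V_s-V_1\qquad(1\le s\le T).\tag{8}$$
The data therefore reveal $V_s-V_1$ for $1\le s\le t$. Choose any phase $\theta'$ whose output $V'$ has these same differences.

The observed arc has length $(t-1)\alpha\ge3\epsilon/4$, so it contains at least $B+1$ complete consecutive cells. Each is visited, since $L\ge64$. A synchronizing code is nonconstant on these cells. Hence $V_s\ne V_{s+1}$ for some $1\le s<t$, and also $V'_s\ne V'_{s+1}$. Both rotations cross a cell endpoint at that step. It follows that
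$$\theta'=\theta+j/Q+e\pmod1,\qquad |e|<\alpha,$$
for some integer $j$.

Each complete cell $i$ contains an observed point at distance at least $\alpha$ from both endpoints. At that time the primed rotation is in cell $i+j$. Thus $\psi(i+j)-\psi(i)=V'_1-V_1$ throughout the run. Synchronization forces $j\equiv0$.

Consequently, $V'_s=V_s$ whenever the stage is frozen on $[s-1,s+1]$. This applies to $s=1$ and $s=t+d$. By (8),
$$Y_{t+d}=Y_{\overline{t+d}}+V'_{t+d}-V'_1,$$
and the right side is computable from the data and the code. Making the best prediction for this label, and allowing weight $\epsilon$ for the remaining leads, gives
$$\mathbb ER^*_{t_k}\le\ell_0+3\epsilon_k.\tag{9}$$
The argument covers every fixed $d$ once $k\ge d$. Since every predictor has risk at least $\ell_0$, we obtain $\rho_d=\rho_\infty=\ell_0$ for all $d$. This verifies condition (b).

**Step 4: The complexity is small.** Let $m_k\le m<m_{k+1}$. By (5) and (7), all later stages are frozen on $[0,m]$ except with probability at most $\epsilon_k/m$.

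Round $\theta_k$ down to a multiple of $\epsilon/Q$. At any given time, this changes $V_s$ with probability at most
$$Q(\epsilon/Q+1/q)\le\epsilon+1/L\le2\epsilon.$$
There are $Q/\epsilon$ rounded phases. A rounded word of length $m$ is also determined by one of $1/\epsilon$ offsets within a cell, together with the values on at most $m/L+2$ cells. So there are at most $\epsilon^{-1}\min\{Q,\kappa^{m/L+2}\}$ rounded words.

The earlier phases have $P$ possibilities, and the additive constant has $\kappa$. Hence $(Y_1,\dots,Y_m)$ is approximated, with mean Hamming error at most $3\epsilon$, by a set of at most $A\min\{Q,\kappa^{m/L}\}$ words. We claim that
$$A\min\{Q,\kappa^{m/L}\}\le\epsilon\,p(\epsilon m).\tag{10}$$

If $\epsilon m\ge M_t$, then
$$AQ\le\frac{2Ap_t}{\epsilon K}\le\epsilon p_t\le\epsilon p(\epsilon m).$$
If $\epsilon m<M_t$, monotonicity of $M/\log p(M)$ gives $\log p(\epsilon m)\ge\epsilon m/\tau$. Our choice of $K$ implies $K\ge8\log\kappa/\epsilon$, so
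$$\frac mL\log\kappa\le\frac{4m\log\kappa}{K\tau}\le\frac12\log p(\epsilon m).$$
The choice of $m_k$ gives $A\le\epsilon\sqrt{p(\epsilon m)}$. This proves (10).

Replace each letter by a best constant predictor for that label. We obtain
$$N(m,\mathcal G_1,3\epsilon_k)\le\epsilon_k\,p(\epsilon_km)\qquad(m_k\le m<m_{k+1}).$$
The thresholds do not depend on the codes, so condition (a) holds. The hard family is a uniform subfamily of $\mathcal Z_p$.

We also record an entropy bound. As the unrounded phase moves through one cell, each of the $m$ sampled points crosses at most one endpoint. There are thus at most $m+1$ itineraries relative to that cell. Repeat the count above with $m+1$ in place of $1/\epsilon$. Outside an event of probability at most $1/m$, the word $(Y_1,\dots,Y_m)$ takes at most $(m+1)p(\epsilon_km)$ values. Therefore
$$H(Y_1,\dots,Y_m)\le\log p(\epsilon_km)+\log(m+1)+\log(2\kappa).\tag{11}$$

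**Step 5: Every learner fails.** Fix a learner and all codes except $\psi_k$. First let $\psi_k$ be uniform over all codes.

For a fresh lead, $d\alpha>1/Q$, because $d>K\tau\ge L$. For $0\le i\le t$, the number $(d+i)\alpha$ lies in $[d\alpha,d\alpha+2\epsilon]$. Its distance from every integer therefore exceeds $1/Q$. So the cell visited at time $t+d$ differs from all cells visited at times $0,\dots,t$.

Condition on the phases, on $\sigma$, on the learner's randomness, and on $\psi_k$ outside that cell. The learner's prediction is then fixed, while $Y_{t+d}$ is uniform. Its risk is at least $\ell_0+\Delta$ at fresh leads, and at least $\ell_0$ at all other leads.

Conditioning $\psi_k$ to synchronize changes its law by at most $\epsilon_k$ in total variation. With (6) and (9), this gives, under the prior,
$$\mathbb E[\mathcal E_{t_k}\mid\psi_i,\ i\ne k]\ge b\Delta-30\epsilon_k.$$
Let $E$ be an event determined by finitely many codes. The reverse Fatou lemma yields
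$$\mathbb E\big[\mathbf 1_E\limsup_k\mathcal E_{t_k}\big]\ge b\Delta\,\mathbb P(E).$$
By martingale convergence, $\limsup_k\mathcal E_{t_k}\ge b\Delta$ almost surely. This proves part 2 and completes Theorem 1. ∎

### A.4 Proof of Corollary 3

The next lemma is a random coding argument, in the rejection-sampling form familiar from [25].

**Lemma 8.** *If $\mathcal X$ is finite, then for $0<\epsilon<1$,*
$$\log N(M,\mathcal Y^{\mathcal X},\epsilon)\le\frac{4(I(M)+1)}{\epsilon}+\log\Big(1+\log\frac2\epsilon\Big).$$

*Proof.* Let $c=(c_1,\dots,c_M)$ be Bayes predictors chosen from $Z_0,Z_{-1},\dots$. Their mean risk is $M^{-1}\sum_{d\le M}\rho_d\le\rho_\infty$. Let $\mu$ be the law of $c$, and let $\mu_z$ be its conditional law given $(Z_1,\dots,Z_M)=z$.

By data processing, $\iota=\log(\mu_z(c)/\mu(c))$ has mean at most $I(M)$. Its negative part has mean at most one, since $x\log(1/x)\le1$. Put $\log A=4(I(M)+1)/\epsilon$ and $\delta_z=\mu_z\{\iota>\log A\}$. Markov's inequality gives $\mathbb E\delta_z\le\epsilon/4$.

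Draw $N=\lceil A\log(2/\epsilon)\rceil$ words from $\mu$, independently of each other and of the data. Given $z$, accept a word $c$ with probability $\mu_z(c)/(A\mu(c))$ if this is at most one, and reject it otherwise. The first accepted word has law within $\delta_z$ of $\mu_z$ in total variation. No word is accepted with probability at most
$$e^{-N(1-\delta_z)/A}\le\delta_z+e^{-N/A}.$$
The random dictionary therefore has expected risk in hindsight at most $\rho_\infty+2\mathbb E\delta_z+e^{-N/A}\le\rho_\infty+\epsilon$. Some realization achieves this bound. ∎

**Part 1.** Take $p(M)=\exp(M^\beta)$. By Lemma 8, the family is contained in $\mathcal Z_p$. By (11) and $I(M)\le H(Z_1,\dots,Z_M)$, it contains the hard processes for this envelope. Both directions now follow from Theorem 1. Every stationary process on a finite alphabet has $I(M)=H(Z_1,\dots,Z_M)-Mh=o(M)$, where $h$ is its entropy rate.

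**Part 2.** Fix a process and an accuracy $\epsilon$. Lemma 8 gives condition (a) at this accuracy for some polynomial envelope, and (b) holds for any single process. Lemma 7 bounds the excess risk by $2\epsilon+o(1)$ on all leads up to some power of $t$. Since $\epsilon$ is arbitrary, the condition is sufficient.

Conversely, suppose that $\limsup_t w_t\{d>t^\gamma\}>0$. Take $p(M)=(1+M)^\nu$ with $1/(1+\nu)<\gamma$. Then $b>0$, and the hard processes have $I(M)=O(\log M)$ by (11).

**Part 3.** For each $\epsilon$, Lemma 8 bounds $N$ independently of $M$. Apply Theorem 5 with $k=n$, and use (b). Choosing $r$ large shows that the excess risk is at most $3\epsilon$ whenever $n$ exceeds a constant depending on the process and on $\epsilon$. This covers all $d\le\gamma t$ for some $\gamma>0$. The argument uses only bounded complexity. ∎

### A.5 Proof of Proposition 4

Let $X_s$ be constant, and let $Y_s=\lfloor\kappa(\theta+s\alpha)\rfloor\bmod\kappa$, with $\theta$ uniform on the circle. Rounding $\theta$ shows that this process has bounded complexity for every $\alpha$.

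Draw $\alpha$ uniformly too. The labels are then uniform and pairwise independent. For a fixed hypothesis, the average of $T$ losses has mean at least $\ell_0+\Delta$ and variance at most $1/T$. Its limsup is therefore at least $\ell_0+\Delta$ almost surely.

For each value of its internal randomness, a learner has only countably many outputs on these data. The bound holds for all of them simultaneously. By Fubini's theorem, for almost every $\alpha$, the learner's expected risk is at least $\ell_0+\Delta$ at every $t$.

Now fix an irrational $\alpha$ and $\eta>0$. For large $t$, every $s>t$ has some $s'\in\{1,\dots,t\}$ with $(s-s')\alpha$ within $\eta$ of an integer. A learner that knows $\alpha$ can use the best prediction for the label $Y_{s'}$ at time $s$. The labels differ only when $\theta+s\alpha$ is within $\eta$ of a multiple of $1/\kappa$. By equidistribution, this happens with frequency at most $2\kappa\eta$. Thus $\mathbb ER_t^*\to\ell_0$, and the original learner has $\liminf_t\mathcal E_t\ge\Delta$ for almost every $\alpha$. ∎
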